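# Optimality of Product Embeddings for Variational Quantum Machine Learning on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational linear quantum model must fix its embedding before it knows which features of the data matter. We ask how many qubits the embedding needs when the spectrum of the observable is fixed. We prove that any embedding of $n$ categorical features into $m$ qubits, however it entangles or preprocesses them, is matched on juntas by an ensemble of product embeddings carrying $m/n+o(1)$ bits of Holevo information per feature. For every class of juntas, this gives a single-letter formula for the optimal number of clean qubits per feature. The same formula gives the optimal rate of entanglement-assisted random access codes for an arbitrary Boolean function, and it extends to the class of all bounded functions of degree $d$. On the Boolean cube we deduce that the phase embedding is universal once its Hadamard gates are replaced by a smaller rotation, and we find the sharp angle. Lastly, we evaluate the rate in closed form for the class of all $k$-juntas.

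**Index Terms.** Quantum machine learning, expressivity, juntas, quantum random access codes, de Finetti theorems.

## I. Introduction

In many learning problems the data consist of a large number of categorical features, and the label depends on a few of them. A variational linear quantum model encodes all $n$ features in a state $\rho(x)$ and trains only the measurement. One embedding therefore has to serve every possible choice of the relevant features.

Herman *et al.* [1] analyzed two product embeddings of the Boolean cube. Their phase embedding expresses every function with $n$ qubits. Their embedding based on quantum random access codes (QRACs) uses $\lceil n/3\rceil$ qubits, and ensembles of it express all functions of degree at most $\lceil n/3\rceil$. These results allow arbitrary observables. The authors asked what can be expressed when the spectrum is fixed, and how much classical preprocessing can help. Behind both questions lies a third: could an embedding that processes the features jointly do better than every product embedding?

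With a fixed spectrum, this is a problem about random access codes. The optimal rate for recovering one bit was found by Ambainis *et al.* [2] and Nayak [3]. Ben-Aroya *et al.* [4] bounded the bias for parities of $k$ bits by $C_\eta(\eta m/n)^{k/2}$ for every $\eta>2\ln2$. Doriguello and Montanaro [5] treated general Boolean functions. Their upper and lower bounds differ by a factor exponential in the degree, and their upper bound does not cover entanglement assistance. Lin and de Wolf [6] convert quantum codes into classical ones at some loss in success probability. For general tasks a loss is unavoidable, as hidden matching problems show [7], [8]. To our knowledge, no exact characterization was known for general functions of several features.

We show that joint processing gives no advantage beyond ordinary data compression. The argument starts from the classical pinning technique [9], in which a few features are revealed so that the others become nearly conditionally independent. Exact conditional independence given a quantum system implies a tensor product structure [10], but this implication is not robust in general [11]. We avoid the difficulty by working with traces of products of imaginary powers of states, which Guţă and Jenčová [12] used to compare quantum statistical experiments. These traces determine all optimal measurement values, uniformly in the dimension. They are also stable when little information is lost, by Petz's resolvent method and its quantitative forms [13]. A de Finetti argument then factorizes them. Related passages from commuting algebras to product states appear in [14].

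### A. Main Results

1. Every embedding into $m$ qubits is simulated on juntas by an ensemble of product embeddings with Holevo information $m/n+o(1)$ per feature (Theorem 1).
2. For every class of juntas, the optimal number of clean qubits per feature is given by an optimization over encodings of a single feature (Theorem 2).
3. Any class of juntas on the Boolean cube that can be expressed at rate $R$ is expressed exactly by the phase embedding with excitation probability $R/2$. The value $R/2$ is sharp (Theorem 3).
4. The rate for all bounded functions of degree $d$ is the supremum of the rates for juntas of degree $d$ (Theorem 4).
5. The rate for all $k$-juntas with values in $[-\beta,\beta]$ is $1-H_2\big((1-\beta^{1/k})/2\big)$, where $H_2$ is the binary entropy (Theorem 5).

Throughout, $k$ and $d$ are fixed while $n\to\infty$. As in [1], circuits may be arbitrarily deep. The formula in Theorem 2 does not charge for maximally mixed ancillas. If these are forbidden, we determine the rate up to a factor $O(\log(2/R))$ in general, and exactly in Theorem 5.

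### B. Paper Organization

Section II defines the models and their rates. Section III proves Theorems 1–4. Section IV works out two examples, one in which classical embeddings are optimal and one in which they are far from optimal. Section V lists open problems. The appendices prove two auxiliary lemmas.

## II. Preliminaries

### A. Embeddings and Qubit Counts

Features take values in a finite alphabet $\Sigma$. The Boolean cube is the case $\Sigma=\mathbb B=\{0,1\}$. All Hilbert spaces are finite dimensional, and $\log$ has base two. An embedding of $\Sigma^n$ *uses $m$ clean qubits* if

$$\rho(x)=U(x)\big(|0_m\rangle\langle0_m|\otimes \mathbb I/2^{m'}\big)U(x)^\dagger \tag{1}$$

for some $m'\ge0$ and arbitrary unitaries $U(x)$. It is *pure* if $m'=0$, which is the model of [1]. The maximally mixed qubits can, for example, select a random member of an ensemble in which each member has its own preprocessing. A *classical* embedding consists of a random seed independent of $x$, together with $m$ bits computed from $x$ and the seed.

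Our lower bounds use only that some state $\tau$ satisfies

$$\rho(x)\le2^m\tau\qquad\text{for all }x. \tag{2}$$

This holds in all of these models, and also for $m$ classical bits assisted by entanglement. Conversely, an embedding satisfying (2) can be prepared to error $\epsilon$ from $m+O_\epsilon(1)$ assisted bits by rejection sampling [15]. A shared seed suffices when all the states are diagonal. Thus clean qubits and entanglement-assisted bits will have the same rate.

### B. Juntas With a Fixed Spectrum

Let $\Omega$ be a finite set of outcomes, such as the spectrum of the observable. We allow any POVM with outcomes in $\Omega$, since a universal trainable circuit realizes it with $O(\log|\Omega|)$ ancillas.

A *target* $G$ assigns to each $z\in\Sigma^k$ a nonempty closed convex set $G(z)$ of distributions on $\Omega$. A real function $g$ corresponds to the distributions with mean $g(z)$. Classification with a margin, partial functions and relations are also targets. A *class* $\mathcal F$ is any set of targets with the same $\Sigma$, $k$ and $\Omega$.

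A *placement* $S$ is an ordered tuple of $k$ distinct indices in $[n]$. An embedding *$\epsilon$-expresses* $\mathcal F$ if, for each $G\in\mathcal F$ and each $S$, there is a POVM whose outcome distribution on $\rho(x)$ is within $\ell_1$ distance $\epsilon$ of $G(x_S)$ for every $x$. Let $m_\epsilon(n)$ be the least number of clean qubits for which this is possible. The *rate* of $\mathcal F$ is

$$R(\mathcal F):=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{m_\epsilon(n)}n. \tag{3}$$

We define $R_{\rm pure}$ and $R_{\rm cl}$ in the same way for pure and classical embeddings.

### C. Product Ensembles

A *product ensemble* is a finite list $(q_y,\sigma_y)$, where $q$ is a probability vector and each $\sigma_y$ maps letters of $\Sigma$ to states. It defines the embedding

$$x\mapsto\bigoplus_yq_y\,\sigma_y(x_1)\otimes\cdots\otimes\sigma_y(x_n).$$

Whether it $\epsilon$-expresses $\mathcal F$ does not depend on $n\ge k$.

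For a distribution $P$ on $\Sigma$, the Holevo information $\chi(P,\sigma)$ is the mutual information between a letter $a\sim P$ and the state $\sigma(a)$. It is concave in $P$ and lies in $[0,\log|\Sigma|]$. Hence

$$P\ge(1-\eta)P'\quad\Longrightarrow\quad\chi(P',\sigma)\le\chi(P,\sigma)+\eta\log|\Sigma|. \tag{4}$$

## III. Optimal Quantum Embeddings

We first prove two dimension-free lemmas about families of states. We then use them to reduce arbitrary embeddings to product ensembles.

### A. Moments of a Family of States

A finite family of states $(\sigma_z)_{z\in Z}$ is *$C$-comparable* if $\sigma_z\le C\sigma_{z'}$ for all $z,z'$. The states then have a common support. On it, the operators $L_z=\ln\sigma_z$ satisfy $\|L_z-L_{z'}\|\le\ln C$, by operator monotonicity. We let $\sigma_z^{it}$ act as the identity on the kernel.

A *word* is a sequence $w=((z_1,t_1),\dots,(z_r,t_r))$ with real $t_j$ summing to zero. It defines a unitary and a *moment*:

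$$w(\sigma):=\sigma_{z_1}^{it_1}\cdots\sigma_{z_r}^{it_r},\qquad M_\sigma(w):=\operatorname{Tr}[\sigma_{z_1}w(\sigma)]. \tag{5}$$

With $s_j=t_1+\dots+t_j$, we have

$$w(\sigma)=\prod_{j=1}^{r-1}\sigma_{z_j}^{is_j}\sigma_{z_{j+1}}^{-is_j}. \tag{6}$$

Write $\|A\|_\sigma:=\|A\sigma^{1/2}\|_2$. Applying comparability twice gives

$$\|A\sigma_z^{it}\|_{\sigma_{z'}}\le C\|A\|_{\sigma_{z'}}. \tag{7}$$

For Hermitian matrices $H=(H_o)_{o\in\Omega}$, semidefinite duality gives

$$v(H):=\max_{\text{POVM }E}\sum_o\operatorname{Tr}[E_oH_o]=\min\{\operatorname{Tr}\Lambda:\Lambda\ge H_o\text{ for all }o\}.$$

For a payoff $c:Z\times\Omega\to\mathbb R$, let $v_c(\sigma)$ be this value for $H_o=\sum_zc(z,o)\sigma_z$.

**Lemma 1.** *For every $c$, $C$ and $\epsilon>0$, there are finitely many words $w$ and numbers $\lambda_w$ such that every $C$-comparable family, in any dimension, satisfies*
$$\Big|v_c(\sigma)-\sum_w\lambda_wM_\sigma(w)\Big|\le\epsilon.$$

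*Proof.* Restrict to the common support. Given $\delta>0$, choose a smooth real function $\gamma$, supported in some interval $[-K,K]$, with $\int\gamma^2=1$ and $\int(\gamma')^2\le\delta^2$. As a function of $s$, $\gamma(L+s)$ has Fourier transform $\hat\gamma(t)e^{itL}$. Since $\|e^{itL}-e^{itL'}\|\le|t|\,\|L-L'\|$, Plancherel's theorem gives

$$\int\|\gamma(L_z+s)-\gamma(L_{z'}+s)\|_{\sigma_z}^2\,ds\le(\delta\ln C)^2. \tag{8}$$

Put $H_o(s)=\sum_zc(z,o)\,\gamma(L_z+s)\sigma_z\gamma(L_z+s)$. Then $\int H(s)\,ds=H$, so $v(H)\le\int v(H(s))\,ds$.

For the other direction, fix $z'$ and let $\gamma_s=\gamma(L_{z'}+s)$. If $\Lambda$ is dual feasible for $H$, then $\gamma_s\Lambda\gamma_s$ is dual feasible for $\gamma_sH\gamma_s$. Hence $\int v(\gamma_sH\gamma_s)\,ds\le v(H)$. By (8) and Cauchy–Schwarz,

$$\sum_o\int\|H_o(s)-\gamma_sH_o\gamma_s\|_1\,ds\le2\delta\ln C\sum_{z,o}|c(z,o)|.$$

We fix $\delta$ so that $\int v(H(s))\,ds$ is within $\epsilon/3$ of $v(H)$.

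Let $\psi(u)=e^u\gamma(u)^2$. The matrices $e^sH_o(s)=\sum_zc(z,o)\psi(L_z+s)$ are uniformly bounded in norm. Let $D(s)$ be the dimension of their joint support. An eigenvalue $\mu$ of $\sigma_z$ contributes to it only if $s\ge-K-\ln\mu$, so $\int e^{-s}D(s)\,ds\le|Z|e^K$.

Lemma 3 in Appendix A gives a noncommutative polynomial $F$ without constant term such that

$$|v(e^sH(s))-\operatorname{Tr}F(e^sH(s))|\le\frac{\epsilon D(s)}{3|Z|e^K}.$$

Thus $\int e^{-s}\operatorname{Tr}F(e^sH(s))\,ds$ is within $2\epsilon/3$ of $v(H)$. It is a fixed linear combination of terms

$$\int\operatorname{Tr}\big[\sigma_{z_1}\gamma(L_{z_1}+s)^2\,\psi(L_{z_2}+s)\cdots\psi(L_{z_r}+s)\big]\,ds.$$

Write $\psi(u)=\int\tilde\psi(t)e^{itu}dt$ and $\varphi(t)=\int\gamma(u)^2e^{-itu}du$. Integrating over $s$ turns this term into

$$\int\varphi(t_1)\tilde\psi(t_2)\cdots\tilde\psi(t_r)\,M_\sigma\big((z_1,t_1),\dots,(z_r,t_r)\big)\,dt_2\cdots dt_r,$$

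where $t_1=-t_2-\dots-t_r$. The weight is integrable. The moment is bounded by one, and by (6) it is Lipschitz in $t$ with a constant depending only on $r$ and $C$. A finite sum therefore approximates each such integral uniformly over all $C$-comparable families. ∎

The next lemma follows the method of [13]. We adjoin a letter $*$ to $\Sigma$ to denote the $P$-average of a family.

**Lemma 2.** *Fix $C$, a distribution $P$ of full support, a word $w$ over $\Sigma\cup\{*\}$, and $\epsilon>0$. There is $\delta>0$ with the following property. Let $(\alpha_a)_{a\in\Sigma}$ be a $C$-comparable family on a bipartite system, and let $\alpha'_a$ be its marginals on the second part. If $\chi(P,\alpha)-\chi(P,\alpha')<\delta$, then*
$$\|w(\alpha)-\mathbb I\otimes w(\alpha')\|_{\alpha_a}\le\epsilon\qquad\text{for all }a\in\Sigma\cup\{*\}.$$

*Proof.* We may assume that the states are invertible. Indeed, mixing in a little of the maximally mixed state preserves comparability, and words converge as this perturbation vanishes because their exponents sum to zero. We omit the factor $\mathbb I\otimes{}$ below.

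Fix $a\in\Sigma$. By data processing for the other letters,
$$D(\alpha_a\|\alpha_*)-D(\alpha'_a\|\alpha'_*)\le\delta/P(a).$$
On Hilbert–Schmidt spaces, define

$$\Delta A=\alpha_*A\alpha_a^{-1},\qquad\Delta'A=\alpha'_*A(\alpha'_a)^{-1},\qquad VA=A(\alpha'_a)^{-1/2}\alpha_a^{1/2}.$$

Then $V$ is an isometry, $V^\dagger\Delta V=\Delta'$, and $V$ maps $\xi'=(\alpha'_a)^{1/2}$ to $\xi=\alpha_a^{1/2}$. For $s>0$, let $e_s=(\Delta+s)^{-1}\xi-V(\Delta'+s)^{-1}\xi'$. Expanding gives

$$s\|e_s\|^2\le\langle e_s,(\Delta+s)e_s\rangle=\langle\xi,(\Delta+s)^{-1}\xi\rangle-\langle\xi',(\Delta'+s)^{-1}\xi'\rangle.$$

The right side integrates to the difference of relative entropies in nats. Hence $\int_0^\infty s\|e_s\|^2ds\le\delta/P(a)$.

Next, $\|\Delta^{1/2}\xi\|=1$ and $\|\Delta^{-1/2}\xi\|^2=\operatorname{Tr}[\alpha_a^2\alpha_*^{-1}]\le C$, and likewise for $\Delta'$. The scalar bounds

$$(u+s)^{-1}\le\tfrac12(us)^{-1/2},\qquad|(u+s)^{-1}-s^{-1}|\le\tfrac12u^{1/2}s^{-3/2}$$

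then give $\|e_s\|\le\min\{\sqrt{C/s},\,s^{-3/2}\}$. This controls both tails of $\int_0^\infty\|e_s\|\,ds$, and Cauchy–Schwarz controls the middle range. So this integral tends to zero with $\delta$, uniformly in the dimension.

Put $u_{a,t}=\alpha_*^{it}\alpha_a^{-it}$, and define $u'_{a,t}$ from $\alpha'$ in the same way. The identity

$$u^{it}-1=\frac{\sin(i\pi t)}\pi\int_0^\infty s^{it}\Big(\frac1{1+s}-\frac1{u+s}\Big)ds$$

shows that $\|u_{a,t}-u'_{a,t}\|_{\alpha_a}=\|\Delta^{it}\xi-V(\Delta')^{it}\xi'\|$ tends to zero with $\delta$. By comparability, the same is true in the seminorm of any member of the family.

By (6), $w(\alpha)$ is a product of such unitaries and their inverses. Now use

$$u^{-1}-u'^{-1}=u'^{-1}(u'-u)u^{-1},\qquad\prod_ju_j-\prod_ju_j'=\sum_ju_1'\cdots u'_{j-1}(u_j-u_j')u_{j+1}\cdots u_r.$$

The factors on the left of each difference are unitary, and those on its right are controlled by (7). ∎

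### B. Reduction to Product Embeddings

Let $X\sim P^n$. For a placement $S$ and $z\in\Sigma^k$, write $\rho_{S,z}=\mathbb E[\rho(X)\mid X_S=z]$. Below, $S$ is uniformly random.

**Theorem 1.** *Fix $\Sigma$, $\Omega$, $k$, $\epsilon>0$ and a distribution $P$ of full support. There is $n_0$ such that, for all $n\ge n_0$, all $m$ and every embedding satisfying (2), some product ensemble $(q_y,\sigma_y)$ has the following two properties.*

*(a) $\chi(P,\sigma_y)\le m/n+\epsilon$ for every $y$.*

*(b) For every choice of POVMs $E^S$, there are POVMs $E^y$ such that, for all $z\in\Sigma^k$,*

$$\sum_{o\in\Omega}\Big|\mathbb E_S\operatorname{Tr}[E^S_o\rho_{S,z}]-\sum_yq_y\operatorname{Tr}\big[E^y_o\,\sigma_y(z_1)\otimes\cdots\otimes\sigma_y(z_k)\big]\Big|\le\epsilon. \tag{9}$$

*If the states $\rho(x)$ are diagonal, the states $\sigma_y(a)$ can be taken diagonal.*

*Proof.* The tables of outcome distributions obtainable from a product ensemble form a compact convex set. By separation, (b) follows if

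$$\mathbb E_S\,v_c\big((\rho_{S,z})_z\big)\le\sum_yq_y\,v_c(\sigma_y^{\otimes k})+\epsilon \tag{10}$$

whenever $\sum_z\max_o|c(z,o)|\le1$. Both sides are $1$-Lipschitz in this norm of $c$. So it suffices to prove (10) with error $\epsilon/2$ for $c$ in a fixed finite $\epsilon/4$-net.

Suppose there are counterexamples for infinitely many $n$. They have $m\le n\log|\Sigma|$, since otherwise orthogonal states $\sigma(a)$ satisfy the theorem. We construct the required ensembles along a subsequence. All limits below are taken as $n\to\infty$, and $Q$ denotes the register holding $\rho(X)$.

*Step 1: Smoothing, symmetrization and pinning.* We make three changes to the embedding, each preserving (2).

First, before embedding, resample each feature independently from $P$ with probability $\eta=\epsilon/(20k)$. This changes the left side of (10) by at most $\epsilon/10$. Afterwards $\rho(x)\le C\rho(x')$ whenever $x$ and $x'$ differ in one feature, where $C=1/(\eta\min_aP(a))$.

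Second, replace $\rho(x)$ by $\frac1{n!}\sum_\pi|\pi\rangle\langle\pi|\otimes\rho(\pi x)$, summing over permutations of the features. Every permutation of the features is now implemented by a unitary on $Q$. The value $v_c$ at each placement equals its former average.

Third, let $I_r=I(X_{r+1}:QX_1\cdots X_r)$. By symmetry, $I_r$ is nondecreasing, and it is at most $\log|\Sigma|$. Put $\ell=\lfloor n^{1/3}\rfloor$. Some $r\le2\ell^2$ has $I_{r+2\ell}-I_r\le\ell^{-1}\log|\Sigma|$. Make $X_1,\dots,X_r$ part of $Q$ and renumber the remaining features. This preserves symmetry and comparability, cannot decrease $v_c$, and changes $m/n$ by $o(1)$. For the new embedding,

$$I_{2\ell}-I_0\to0. \tag{11}$$

*Step 2: Different features asymptotically commute.* For a partial assignment $z$, let $\rho_z$ be the conditional average of $\rho(X)$. We write $\rho_*$ for the full average and $\rho_{j=a}$ when only feature $j$ is assigned.

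Consider the algebra of operator sequences generated by the $\rho_z^{it}$, with $z$ and $t$ independent of $n$. Write $A\equiv B$ if $\|A-B\|_{\rho_*}\to0$. Each $\rho_z$ is comparable to $\rho_*$ with a constant independent of $n$. By (7), the relation $\equiv$ is therefore preserved by multiplication on either side. It also implies $\operatorname{Tr}[(A-B)\rho_z]\to0$.

Put $u_{j,a}(t)=\rho_{j=a}^{it}\rho_*^{-it}$. Suppose $z$ assigns a fixed set $T$ of features with $j\notin T$. Apply Lemma 2 to the states of $X_TQ$ given $X_j=a$ and to their marginals on $Q$. Its hypothesis holds by (11). The block $X_T=z$ yields

$$\rho_{z,\,j=a}^{it}\equiv u_{j,a}(t)\,\rho_z^{it}. \tag{12}$$

Take $u=u_{j,a}$ and $u'=u_{j',a'}$ with $j\ne j'$. Using (12) in both orders gives

$$\rho_{j=a,\,j'=a'}^{it}\equiv u(t)u'(t)\rho_*^{it}\equiv u'(t)u(t)\rho_*^{it}.$$

Let $\tilde u=\rho_*^{it}u(s)\rho_*^{-it}$, so that $u(t+s)=u(t)\tilde u$, and define $\tilde u'$ likewise. The left side of the last display is a one-parameter group in $t$. Hence

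$$u(t)\,\tilde u\,u'(t)\,\tilde u'\equiv u(t)\,u'(t)\,\tilde u\,\tilde u'.$$

Modulo $\equiv$, the unitary $u'(t)$ thus commutes with $\tilde u$ as well as with $u(t)$. So it commutes with $u(t+s)$ for every $s$.

For a word $w$ over $\Sigma$, let $w^{(j)}$ be its value on the family $(\rho_{j=a})_a$. By (6), such unitaries and their adjoints commute modulo $\equiv$ when they belong to different features. A word $w$ over $\Sigma^k$ has coordinate words $w_1,\dots,w_k$. Equations (6) and (12) give

$$w\big((\rho_z)_{z\in\Sigma^k}\big)\equiv w_1^{(1)}\cdots w_k^{(k)}. \tag{13}$$

*Step 3: A classical exchangeable sequence.* Apply Lemma 1 to each payoff in the net, with comparability constant $C^{2k}$ and error $\epsilon/10$. Let $\mathcal W$ be the finite set of coordinate words that occur. For $w\in\mathcal W$ and $\zeta\in\{\pm1,\pm i\}$, define

$$K^{(j)}_{w,\zeta}=\frac{\mathbb I+\bar\zeta\,w^{(j)}}{\sqrt{8|\mathcal W|}},\qquad E^{(j)}_{w,\zeta}=K^{(j)\dagger}_{w,\zeta}K^{(j)}_{w,\zeta}.$$

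Then $\sum_{w,\zeta}E^{(j)}_{w,\zeta}=\mathbb I$ and $2|\mathcal W|\sum_\zeta\zeta E^{(j)}_{w,\zeta}=w^{(j)}$.

Apply these instruments to $Q$ for $j=1,2,\dots$ in turn. Let $Y_j$ consist of $X_j$ and the $j$th outcome. Pass to a subsequence on which the law of $(Y_1,\dots,Y_N)$ converges for every $N$. By Step 2, the POVM element of an outcome string is $\equiv$ to the product of the corresponding $E^{(j)}$ in any order. Together with symmetry, this shows that the limiting infinite sequence is exchangeable.

For $w\in\mathcal W$ with first letter $a$, let $f_w(Y_j)$ equal $2|\mathcal W|\zeta/P(a)$ if $Y_j=(a,w,\zeta)$, and zero otherwise. For each word $w$ supplied by Lemma 1, (13) gives

$$\lim M_\rho(w)=\mathbb E\prod_{j=1}^kf_{w_j}(Y_j).$$

Here $M_\rho$ refers to the family $(\rho_z)_{z\in\Sigma^k}$, and the expectation is in the limiting law.

By the classical de Finetti theorem, the $Y_j$ are independent with a common random law $\nu$. By martingale convergence, $\mathbb E[f_w(Y_{N+1})\mid Y_1,\dots,Y_N]\to\nu(f_w)$ as $N\to\infty$. Write $Y=(Y_1,\dots,Y_N)$, let $q_y$ be its limiting law, and keep only those $y$ with $q_y>0$. Put $F_y(w)=\mathbb E[f_w(Y_{N+1})\mid Y=y]$. We can fix $N$ so large that, for each payoff in the net,

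$$\Big|\lim\sum_w\lambda_wM_\rho(w)-\sum_yq_y\sum_w\lambda_w\prod_{j=1}^kF_y(w_j)\Big|\le\frac\epsilon{10}. \tag{14}$$

Let $z$ be the assignment contained in $y$, and let $K_y$ be the product of its $N$ Kraus operators. For $w\in\mathcal W$ with first letter $a$, Step 2 also gives

$$q_yF_y(w)=\lim P^N(z)\operatorname{Tr}\big[K_y^\dagger K_y\,w^{(N+1)}\rho_{z,\,N+1=a}\big]. \tag{15}$$

*Step 4: The numbers $F_y(w)$ are limits of moments.* Implement the first $N$ instruments by an isometry $V:Q\to AA'Q'$ that writes their outcomes in both $A$ and $A'$. The dimension of $A'$ does not depend on $n$. Unitaries that permute the features after $N$ commute with every $K_y$, so those features remain symmetric.

Fix a set $T$ of $\ell$ features outside $[N+1]$. Let $\alpha_a$ be the state of $X_{[N]}X_TQ$ given $X_{N+1}=a$. Let $\alpha'_a=\operatorname{Tr}_{A'}[V\alpha_aV^\dagger]$, a state of $YX_TQ'$. By (11), $\chi(P,\alpha)=I_{N+\ell}\le I_0+o(1)$.

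In the chain rule for $I(X_T:YQ')$, each of the $\ell$ terms is at most $\chi(P,\alpha')$, by symmetry. Discarding $A'$ lowers mutual information by at most $2\log\dim A'$. Therefore

$$\ell\,\chi(P,\alpha')\ge I(X_T:YQ')\ge I(X_T:Q)-2\log\dim A'\ge\ell I_0-O(1).$$

So Lemma 2 applies twice: to $\alpha$ with its marginal on $Q$, and to $V\alpha V^\dagger$ with its marginal $\alpha'$. Since $w(V\alpha V^\dagger)V=Vw(\alpha)$, we obtain

$$\big\|w(\alpha')V-Vw^{(N+1)}\big\|_{\alpha_a}\to0.$$

Let $\Pi_y$ project onto $Y=y$. Taking the inner product with $\Pi_yV\alpha_a^{1/2}$ and using (15) gives

$$\operatorname{Tr}[\Pi_y\,w(\alpha')\,\alpha'_a]\to q_yF_y(w). \tag{16}$$

Now define $\sigma_y$ by the block decomposition
$$\alpha'_a=\bigoplus_y\Pr[y\mid a]\,\sigma_y(a).$$
The family $\sigma_y$ is $C^2$-comparable. The features are independent, so $\sum_{j>N}I(X_j:Y)\le H(Y)=O(1)$. By symmetry $I(X_{N+1}:Y)\to0$, and hence $\Pr[y\mid a]\to q_y$ for every $a$.

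The left side of (16) equals $\Pr[y\mid a]\,M_{\sigma_y}(w)$ times a product of phases $\Pr[y\mid a']^{it}$ whose exponents sum to zero. That product tends to one. Thus $M_{\sigma_y}(w)\to F_y(w)$.

Moments multiply under tensor products. Combining (14) with Lemma 1, applied to $(\rho_z)_z$ and to each $\sigma_y^{\otimes k}$, gives

$$v_c\big((\rho_z)_z\big)\le\sum_yq_y\,v_c(\sigma_y^{\otimes k})+\frac{3\epsilon}{10}+o(1).$$

With the loss from Step 1, this proves (10) on the net with error $\epsilon/2$.

*Step 5: The information bound.* Let $J$ be the set of features outside $[N]\cup T$, and let $B=X_TQ'$. Let $\omega$ be the state of $X_JB$ conditioned on $Y=y$. By (2),

$$\omega\le\frac{2^m}{\Pr[y]}\,P^J\otimes\tau',\qquad\tau'=P^T\otimes K_y\tau K_y^\dagger,$$

and $\operatorname{Tr}\tau'\le1$. Subadditivity of conditional entropy gives

$$\sum_{j\in J}I(X_j:B)_\omega\le D(\omega\|P^J\otimes\omega_B)\le D(\omega\|P^J\otimes\tau')\le m+O(1).$$

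By symmetry, each term on the left equals $\chi(P_y,\sigma_y)$, where $P_y$ is the law of $X_{N+1}$ given $y$. We have $P_y\to P$ and $|J|=n-o(n)$. So (4) yields $\chi(P,\sigma_y)\le m/n+o(1)$.

Both properties hold for large $n$ in the subsequence, a contradiction. If the original states are diagonal, so are all the $K_y$ and $\sigma_y(a)$, which proves the last assertion. ∎

### C. The Optimal Number of Qubits

Let $r_\epsilon(P)$ be the infimum of $\max_y\chi(P,\sigma_y)$ over all product ensembles that $\epsilon$-express $\mathcal F$. This quantity does not involve $n$.

**Theorem 2.** *For every class $\mathcal F$,*

$$R(\mathcal F)=\lim_{\epsilon\to0}\ \sup_P\ r_\epsilon(P), \tag{17}$$

*where $P$ ranges over distributions of full support. The value is unchanged if $\liminf$ replaces $\limsup$ in (3). The same formula, restricted to diagonal states, gives $R_{\rm cl}(\mathcal F)$.*

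*Proof.* Suppose $\rho$ $\epsilon$-expresses $\mathcal F$, and take its POVMs $E^S$ for a target $G$. By convexity, the first distribution in (9) is within $\epsilon$ of $G(z)$. The ensemble in Theorem 1 does not depend on $G$. Applying that theorem with arbitrarily small error gives $r_{2\epsilon}(P)\le\liminf_n m_\epsilon(n)/n$ for every $P$.

For the upper bound we compress product states. Fix $\delta>0$. By compactness, there are finitely many distributions $P$ of full support such that the empirical distribution $P_x$ of any input satisfies $P\ge(1-\delta)P_x$ for one of them. For each such $P$, fix an ensemble attaining $r_\epsilon(P)$ up to $\delta$. On input $x$, select $P$ from $P_x$, draw $y\sim q$, and record $P_x$ and $y$ in $O(\log n)$ qubits.

Put $\bar\sigma=\sum_aP_x(a)\sigma_y(a)$ and $\sigma(x)=\bigotimes_j\sigma_y(x_j)$. In the state $\sigma(x)$, the observables $-\log\bar\sigma^{\otimes n}$ and $-\log\sigma(x)$ have variance $O(n)$, uniformly in $x$. Their means $ns_1$ and $ns_0$ satisfy $s_1-s_0=\chi(P_x,\sigma_y)$.

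Discard the eigenvalues of $\sigma(x)$ above $2^{-n(s_0-\delta)}$. Then project onto the eigenspaces of $\bar\sigma^{\otimes n}$ with eigenvalue at least $2^{-n(s_1+\delta)}$, and normalize. By Chebyshev's inequality and gentle measurement, the state changes by $o(1)$ in trace norm. It now lies in a subspace determined by $(P_x,y)$ that fits in $N=\lceil n(s_1+\delta)\rceil$ qubits. Its norm is at most $2^{m-N}$ for an integer $m\le N$ with
$$m\le n\big(\chi(P_x,\sigma_y)+2\delta\big)+O(1).$$

Such a state is a convex combination of normalized projections of rank $2^{N-m}$, each of the form (1). Further maximally mixed qubits select $y$ and the projection, to any desired accuracy. Using (4) and letting $\delta\to0$ gives $\limsup_n m_{2\epsilon}(n)/n\le\sup_Pr_\epsilon(P)$.

Both arguments preserve diagonal states. Rejection sampling, as in Section II-A, then gives the classical statement. ∎

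For a Boolean function $f$, take the target that requires the outcome $f(z)$ with a prescribed bias. Then (17) gives the exact asymptotic rates of the entanglement-assisted and classical $f$-random access codes of [5].

### D. Phase Embedding

The dimension of $\sigma_y$ in (17) is unrestricted. On the Boolean cube, one explicit family of qubit encodings dominates all others. For $0\le p\le\frac12$, define the *$p$-phase embedding*

$$b\mapsto\bigotimes_{j=1}^n\Big(\sqrt{1-p}\,|0\rangle+(-1)^{b_j}\sqrt p\,|1\rangle\Big).$$

The case $p=\frac12$ is the phase embedding of [1].

**Theorem 3.** *Let $\mathcal F$ be a class over $\mathbb B$ with rate $R$. Then the $(R/2)$-phase embedding expresses $\mathcal F$ with zero error, and*
$$R\le R_{\rm pure}(\mathcal F)\le H_2(R/2).$$
*For every $R\in(0,1]$, there is a class of rate $R$ for which no smaller value of $p$ suffices.*

*Proof.* Let $P$ be uniform, and let $F=\|\sqrt{\sigma(0)}\sqrt{\sigma(1)}\|_1$. We use the inequality $\chi(P,\sigma)\ge1-F$ of Fuchs and van de Graaf [16]. If $\chi(P,\sigma)\le2p$, then by Uhlmann's theorem $\sigma(0)$ and $\sigma(1)$ have purifications with overlap exactly $1-2p$, after appending a qubit if necessary. The two states of the $p$-phase embedding have the same overlap. Hence a channel maps them to $\sigma(0)$ and $\sigma(1)$.

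By Theorem 2, for every $\epsilon>0$ some ensemble with $\max_y\chi(P,\sigma_y)\le R+\epsilon$ $\epsilon$-expresses $\mathcal F$. So the $p$-phase embedding with $2p=\min\{1,R+\epsilon\}$ does too. Let $\epsilon\to0$. The POVMs on $k$ qubits form a compact set and each $G(z)$ is closed, so the limit has zero error.

Projecting onto Hamming weight at most $(p+\delta)n$ changes each embedded state by $o(1)$. This gives $R_{\rm pure}\le H_2(p)$ with $p=R/2$.

For sharpness, take $k=1$ and the target that outputs the bit with probability $\mu$ and abstains otherwise. The erasure channel shows that its rate is at most $\mu$. Its two output distributions have fidelity $1-\mu$, so monotonicity of fidelity forces $p\ge\mu/2$. By the first part, its rate is exactly $\mu$. ∎

### E. Low-Degree Functions

A function of low degree may depend on all $n$ bits. Let $\mathcal P_{d,k,\beta}$ be the class of functions $\mathbb B^k\to[-\beta,\beta]$ of degree at most $d$, where $0<\beta\le1$ and $\Omega=\{\pm1\}$. Define $R^{d,\beta}$ by (3), with the requirement that the embedding $\epsilon$-express all of $\mathcal P_{d,n,\beta}$.

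**Theorem 4.** *$R^{d,\beta}=\sup_kR(\mathcal P_{d,k,\beta})$. The same holds for pure and for classical embeddings.*

*Proof.* Every placement of a function in $\mathcal P_{d,k,\beta}$ belongs to $\mathcal P_{d,n,\beta}$, which gives the lower bound.

For the upper bound, fix $\lambda,\epsilon>0$ and take $k$ from Lemma 4 in Appendix B. Start with an embedding that $\epsilon$-expresses $\mathcal P_{d,k,\beta}$. Append $d+1$ independent samples of the input, each revealing every bit with probability $\lambda$. Except with probability $o(1)$, they fit in $(d+1)(H_2(\lambda)+\lambda+o(1))n$ bits. In the pure case, store them in superposition.

To evaluate $g$, read the samples, apply Lemma 4 to $g/\beta$ to obtain a junta $g'$, and perform the measurement for $\beta g'$. The mean of the outcome is within $2\epsilon$ of $g$ on every input. Now let $\lambda,\epsilon\to0$. ∎

Sampling is itself a product embedding. Compressed product ensembles are therefore optimal for this class as well.

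## IV. Examples

### A. The Class of All Juntas

**Theorem 5.** *Let $\mathcal F$ consist of all functions $\mathbb B^k\to[-\beta,\beta]$, with $\Omega=\{\pm1\}$, and let $\theta=\beta^{1/k}$. Then*
$$R(\mathcal F)=R_{\rm pure}(\mathcal F)=R_{\rm cl}(\mathcal F)=1-H_2\Big(\frac{1-\theta}2\Big).$$
*The lower bound already holds for predicting parities of $k$ bits with bias $\beta$.*

*Proof.* Let $P$ be uniform and put $\theta_y=\frac12\|\sigma_y(0)-\sigma_y(1)\|_1$. The trace norm is multiplicative, so the best average bias for parity on $\sigma_y^{\otimes k}$ is $\theta_y^k$. An ensemble with error $\epsilon$ thus has $\theta_y^k\ge\beta-\epsilon$ for some $y$. The Holevo and Fano inequalities give $\chi(P,\sigma_y)\ge1-H_2((1-\theta_y)/2)$. Theorem 2 now gives the lower bound.

For the upper bound, flip each bit with probability $(1-\theta)/2$. This channel has the stated capacity. The inverse of its noise operator has $\ell_\infty$ operator norm $1/\theta$ on one bit, and hence $\theta^{-k}$ on $k$ bits. So each $g\in\mathcal F$ has an unbiased estimator with values in $[-1,1]$, computed from the $k$ noisy bits.

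By Theorem 2, the target of outputting these noisy bits is achieved classically at the stated rate. Newman's sampling argument [17] reduces the seed to $O(\log n)$ bits. The uniform superposition over seeds and their messages is then a pure embedding of the same rate. ∎

With a random permutation of the inputs, the QRAC embedding attains $\beta=3^{-k/2}$ with $n/3$ qubits. Theorem 5 shows that the optimum for this $\beta$ is about $0.256\,n$ qubits, for every $k$. It also gives the sharp form of the parity bound of [4]. Since $\theta^2/R\to2\ln2$ as $R\to0$, the constant $2\ln2$ in that bound cannot be lowered.

### B. A Target With a Quantum Advantage

The encodings in Theorem 1 cannot always be taken classical. Consider a two-bit version of hidden matching [7]. The model must output $b_1\oplus b_2$ with probability at least $\beta\le\frac12$, must abstain otherwise, and must never be wrong.

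Measure two qubits of the $p$-phase embedding in a basis containing $(|01\rangle\pm|10\rangle)/\sqrt2$. This reveals the parity with probability $2p(1-p)$. Hence $R_{\rm pure}=O(\beta\log(1/\beta))$.

For a classical encoding with information $\chi$ about a uniform bit, the symbols with posterior error at most $\delta$ have total probability at most $\chi/(1-H_2(\delta))$. Unless both observed symbols are of this kind, any answer is wrong with conditional probability at least $\delta$. An ensemble with error $\epsilon$ therefore satisfies

$$\beta-\epsilon\le\Big(\frac{\max_y\chi(P,\sigma_y)}{1-H_2(\delta)}\Big)^2+\frac\epsilon\delta.$$

Let $\epsilon\to0$ and then $\delta\to0$. Theorem 2 gives $R_{\rm cl}\ge\sqrt\beta$, which the erasure channel attains. The ratio $R_{\rm cl}/R_{\rm pure}$ is thus unbounded already for $k=2$.

## V. Conclusion

For any class of juntas, and for the class of bounded functions of a given degree, an asymptotically optimal embedding encodes each feature separately and then compresses the result. Joint preprocessing and entangling feature maps cannot lower the number of clean qubits per feature below (17). For juntas on the Boolean cube, a weak phase embedding reproduces everything that any embedding of a given rate can express.

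Three questions remain open. The first is the exact value of $R_{\rm pure}$ for a general class. The second is whether the dimension in (17) can be bounded for Boolean features. The third is how fast $k$ may grow with $n$, since our proof gives no explicit value of $n_0$.

## Appendix A: Polynomial Approximation of Measurement Values

**Lemma 3.** *For every $\Omega$, $B$ and $\epsilon>0$, there is a noncommutative polynomial $F$ without constant term such that $|v(H)-\operatorname{Tr}F(H)|\le\epsilon D$ whenever the Hermitian matrices $H_o$ have norm at most $B$ and joint support of dimension $D$.*

*Proof.* Restrict to the joint support. By complementary slackness, an optimal dual solution is $\Lambda^*=\sum_oH_oE_o$ for an optimal POVM $E$. So $\|\Lambda^*\|\le|\Omega|B$. Define

$$\phi(u)=\tfrac12\big(u+\sqrt{u^2+4\delta^2}\big),\qquad\Phi(\Lambda)=\operatorname{Tr}\Big[\Lambda+\sum_o\phi(H_o-\Lambda)\Big].$$

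The matrix in brackets is dual feasible, so $\Phi\ge v(H)$ everywhere. Since $\phi\le\delta$ on $(-\infty,0]$, we also have $\Phi(\Lambda^*)\le v(H)+|\Omega|\delta D$.

The function $\Phi$ is convex. Its gradient $\mathbb I-\sum_o\phi'(H_o-\Lambda)$ is Lipschitz in Hilbert–Schmidt norm with constant $\kappa=|\Omega|\,\|\phi''\|_\infty$. After $t$ steps of gradient descent from zero with step size $1/\kappa$,

$$\Phi(\Lambda_t)\le\Phi(\Lambda^*)+\frac{\kappa\|\Lambda^*\|_2^2}{2t}\le v(H)+\Big(|\Omega|\delta+\frac{\kappa|\Omega|^2B^2}{2t}\Big)D.$$

Choose $\delta$ and then $t$ so that the last term is at most $\epsilon D/4$. The iterates have operator norm bounded independently of $D$. Replace $\phi$ and $\phi'$ in these finitely many steps by sufficiently close polynomials. This gives a polynomial $F$ with error at most $\epsilon D/2$. Taking $H=0$ shows that its constant term has modulus at most $\epsilon/2$, and we remove it. ∎

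## Appendix B: From Low-Degree Functions to Juntas

Here we write the cube as $\{\pm1\}^n$ and extend functions multilinearly. A *sample* of $x$ is a vector $\tilde x$ with independent entries, where $\tilde x_j=x_j/\lambda$ with probability $\lambda\le\frac12$ and $\tilde x_j=0$ otherwise. The entries of $\tilde x-x$ have mean zero, and their variance and modulus are at most $1/\lambda$.

We use two published results.

- The Bohnenblust–Hille inequality [18]: a function $f$ of degree at most $d$ on the cube satisfies $\|\hat f\|_{2d/(d+1)}\le C_d\|f\|_\infty$. We use it to locate large coefficients, as in [19].
- The Littlewood–Bogdanowicz–Pełczyński theorem [20]: a continuous polynomial on the sequence space $c_0$ is the uniform limit, on bounded sets, of its truncations to the first $N$ variables.

**Lemma 4.** *For all $d$, $\lambda$ and $\epsilon>0$, there is $k$ with the following property. For every $n$ and every $g:\{\pm1\}^n\to[-1,1]$ of degree at most $d$, a randomized rule maps $d+1$ independent samples to a $k$-junta $g'$ of degree at most $d$, with $|g'|\le1$, such that $\mathbb E|g'(x)-g(x)|\le\epsilon$ for every $x$.*

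*Proof.* Constants may depend on $d$ and $\lambda$. By Chebyshev's extremal inequality for polynomials, $|g|\le(2K)^d$ on $[-K,K]^n$ for $K\ge1$. The coefficients of $u\mapsto g(y+u)$ are the derivatives $\partial_Ag(y)$. With $s=2d/(d+1)<2$, there is therefore a constant $M$ such that

$$\sum_A|\partial_Ag(y)|^s\le M\qquad\text{whenever }\|y\|_\infty\le1/\lambda. \tag{18}$$

We first claim that, for each $\eta>0$, the first $d$ samples determine a set $J$ of size at most some $k(\eta)$ such that, with probability at least $1-\eta$,

$$\sum_{A\not\subseteq J}\partial_Ag(x)^2\le\eta. \tag{19}$$

We prove this for the sum over $|A|\ge r$, by downward induction on $r$. The case $r=d+1$ is empty. Suppose $J'$ works for $r+1$ with parameter $\eta'$, and take a fresh sample $\tilde x$. For $|A|=r$, the value $\partial_Ag(x_{J'},\tilde x_{[n]\setminus J'})$ has mean $\partial_Ag(x)$ and variance at most $\lambda^{-d}\eta'$.

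Add to $J'$ the elements of every set $A$ of size $r$ such that $|\partial_Ag(z,\tilde x_{[n]\setminus J'})|\ge\theta/2$ for some $z\in\{\pm1\}^{J'}$. By (18), this adds boundedly many elements. At most $M\theta^{-s}$ sets have $|\partial_Ag(x)|\ge\theta$. All of them are added, except with probability $4M\theta^{-s-2}\lambda^{-d}\eta'$. The other sets of size $r$ contribute at most $M\theta^{2-s}$ to (19). Choosing $\theta$ and then $\eta'$ small completes the induction.

Now define $\eta_t$ and $k_t$ recursively by

$$\eta_1=\epsilon,\qquad k_t=k(\eta_1)+\dots+k(\eta_t),\qquad\eta_{t+1}=\epsilon^2\lambda^d10^{-k_t}.$$

Let $J_t$ be the union of the sets obtained for $\eta_1,\dots,\eta_t$ from the same $d$ samples. After adding dummy variables and renaming, $J_t=[k_t]$. Put $f(u)=g(x+u)$, let $f_t$ be its truncation to the variables in $J_t$, and set

$$\phi_t(f)=\sup_{\|u\|_\infty\le1/\lambda}|f_{t+1}(u)-f_t(u)|.$$

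Consider all formal multilinear polynomials of degree at most $d$, in countably many variables, whose truncations are bounded by $(2+2/\lambda)^d$ on this box. They form a compact set under coefficientwise convergence, and $f$ belongs to it. The functions $\phi_t$ are continuous and uniformly bounded on this set. They tend to zero pointwise by [20], and hence weakly by dominated convergence. Mazur's lemma gives a finitely supported distribution $\pi$ with $\sum_t\pi_t\phi_t\le\epsilon$ on the whole set. This distribution does not depend on $n$, $g$ or $x$.

Draw $t\sim\pi$ and use the last sample to define $\tilde g(z)=g(z,\tilde x_{[n]\setminus J_t})$. With $u=(z,\tilde x_{[n]\setminus J_t})-x$, we have

$$|\tilde g(z)-g(z,x_{[n]\setminus J_t})|=|f(u)-f_t(u)|\le\phi_t(f)+|(f-f_{t+1})(u)|.$$

Suppose (19) holds for $J_{t+1}$ with parameter $\eta_{t+1}$. For each $z$, Cauchy–Schwarz bounds the second moment of the last term by $5^{k_t}\lambda^{-d}\eta_{t+1}$. Its maximum over the $2^{k_t}$ values of $z$ thus has mean at most $\epsilon$.

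Finally, put $g'=\tilde g/\max\{1,\|\tilde g\|_\infty\}$. This normalization at most doubles the uniform error. Including the probability that (19) fails, we get $\mathbb E|g'(x)-g(x)|\le6\epsilon$. Rescale $\epsilon$, and let $k$ be the largest $k_t$ with $\pi_t>0$. ∎
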